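# A Short Proof That Ties Preclude Gains in Active Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kpotufe, Yuan and Zhao showed that, under Audibert and Tsybakov's margin condition and a strong density condition, no active learner improves on the passive rate $n^{-\alpha(\beta+1)/(2\alpha+d)}$. We give a short, elementary proof. It hides a fixed number of signed bumps at random locations, deletes one of them, and applies the Cauchy–Schwarz inequality once. The theorem was stated for $\alpha\beta\le d$. We show that it is false when $\alpha\beta=d$ and the Hölder constant is below an explicit threshold, and we prove it in every other case.

## 1 INTRODUCTION

A margin condition limits how often the two labels of a classification problem are almost equally likely. The version of Audibert and Tsybakov (2007) puts no limit on exact ties. With labels $Y\in\{\pm1\}$ and $f(x)=\mathbb E[Y\mid X=x]$, it asks that
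$$\mathbb P(0<|f(X)|\le\tau)\lesssim\tau^\beta .$$
For $\alpha$-Hölder $f$ and a nearly uniform marginal on $[0,1]^d$, passive learners attain excess risk of order $n^{-\alpha(\beta+1)/(2\alpha+d)}$. Active learners do better when ties have probability zero (Minsker, 2012; Locatelli et al., 2017). The main theorem of Kpotufe, Yuan and Zhao (2022), hereafter KYZ, says that this advantage disappears once ties are allowed.

Their proof takes four propositions and three supporting lemmas, along with a Chernoff bound and a binomial anti-concentration inequality. This note contributes two things.

- **A short proof (Theorem 1).** The entire probabilistic argument is Proposition 2 below. It applies directly to an arbitrary learner and uses no tail bound or information inequality.
- **The exact range of validity (Theorem 2).** At $\alpha\beta=d$, the statement of KYZ holds if and only if the Hölder constant is at least an explicit $\lambda_*$. Theorem 1 therefore covers every choice of parameters for which their statement is true.

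A journal version (Yuan, Zhao and Kpotufe, 2024) extends the result to several classes. We have consulted only its abstract, so our comparisons refer to the conference proof. We know of no earlier simplification of that proof. Section 3.1 credits the ideas we borrow.

**Paper Outline.** Section 2 gives the definitions, Section 3 states the results and compares the arguments, and Section 4 contains all proofs.

## 2 PROBLEM SETTING

Let $(X,Y)$ take values in $[0,1]^d\times\{\pm1\}$. Write $\eta(x)=\mathbb P(Y=1\mid X=x)$ and $f=2\eta-1$, so that label $y$ has probability $(1+yf(x))/2$ at $x$. Throughout, $\|\cdot\|$ is the sup-norm.

**Definition 1.** The function $\eta$ is **$(\lambda,\alpha)$-Hölder** if $|\eta(x)-\eta(x')|\le\lambda\|x-x'\|^\alpha$ for all $x,x'$. Equivalently,
$$|f(x)-f(x')|\le2\lambda\|x-x'\|^\alpha.\tag{1}$$

**Definition 2.** For $u\in\{1,\frac12,\frac14,\dots\}$, a **dyadic cell** of side $u$ is a product of $d$ intervals $[(l-1)u,lu)$ with $l\in\{1,\dots,1/u\}$. Intervals ending at $1$ are taken closed, so that the cells of side $u$ partition $[0,1]^d$.

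**Definition 3.** The marginal $P_X$ satisfies the **strong density condition** with constant $c_d$ if, for every $u$, each dyadic cell of side $u$ has mass either $0$ or at least $c_du^d$.

### 2.1 Active Learning

An active learner $\hat h$ makes $n$ queries. The query $X_t\in\operatorname{supp}P_X$ is a measurable function of the earlier labels and an independent random seed. It is answered by a fresh label $Y_t$ with mean $f(X_t)$. The learner then returns a classifier $\hat h_n$, where $\hat h_n(x)$ is a measurable function of $x$, the seed and the labels. The learner may know $P_X$.

**Definition 4.** The **excess risk** of a classifier $h:[0,1]^d\to\{\pm1\}$ is
$$\mathcal E(h)=\int|f|\,\mathbf 1\{hf<0\}\,dP_X .$$

### 2.2 Margin Assumption

**Definition 5.** **Tsybakov's margin condition** (TMC) holds with parameters $(\beta,C_\beta)$ if
$$P_X(0<|f|\le\tau)\le C_\beta\tau^\beta\qquad\text{for all }\tau>0 .$$

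For $\Xi=(c_d,\lambda,\alpha,C_\beta,\beta)$, let $\mathcal P(\Xi)$ be the class of distributions satisfying Definitions 1, 3 and 5. Up to the names of the labels, this is the class in Theorem 1 of KYZ.

## 3 OVERVIEW OF RESULTS

As in KYZ, let $c_d,\alpha\in(0,1]$, $\lambda,\beta>0$ and $C_\beta>1$. Define
$$\lambda_*=2^{-1-\alpha}(c_d/C_\beta)^{1/\beta}.$$

### 3.1 No Gain under Strong Density

**Theorem 1.** *Suppose that $\alpha\beta<d$, or that $\alpha\beta=d$ and $\lambda\ge\lambda_*$. There is $C_1>0$, depending only on $\Xi$ and $d$, such that for all $n\ge1$,*
$$\inf_{\hat h}\ \sup_{P\in\mathcal P(\Xi)}\mathbb E\,\mathcal E(\hat h_n)\ \ge\ C_1\,n^{-\frac{\alpha(\beta+1)}{2\alpha+d}},$$
*where $\hat h$ ranges over all active learners.*

We keep the central idea of KYZ, which is to scatter bumps of random sign among many cells where the labels are tied. Each of the three stages of their analysis is then removed or replaced.

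1. KYZ decide independently whether each cell gets a bump. The result can violate TMC, which they handle by a Chernoff bound and conditioning (their Proposition 2). We place exactly $k$ bumps, so TMC always holds.
2. KYZ reduce to a conditional Neyman–Pearson learner and factor the law of the sample within a cell (their Proposition 3 and Lemma 1). We do neither. By symmetry, it is enough to bound the given learner's error on the last bump placed.
3. KYZ condition on the number of queries in a cell, apply anti-concentration, and bound the posterior probability of a bump (their Lemmas 2–3 and Proposition 4). We need only the *mean* number of queries at the last location when its bump is *deleted*. The identity $(1+a)(1-a)=1-a^2$ and Cauchy–Schwarz turn that mean into an error bound.

The individual devices are classical. Working one bump at a time is Assouad's method, and the Cauchy–Schwarz step is Le Cam's bound on testing error by the Hellinger affinity (see Tsybakov, 2009, Chapter 2). Counting queries with the signal removed is familiar from bandit lower bounds (Auer et al., 2002).

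The closest arguments we know are in adaptive sensing. Arias-Castro, Candès and Davenport (2013) compare a sparse random signal with and without one coordinate. They use an independent prior and Pinsker's inequality, followed by a separate truncation argument to control the sparsity. Castro (2014) uses symmetry over supports of adjacent sizes. Our contribution is to arrange these ideas so that the theorem of KYZ follows from one short computation.

### 3.2 Upper-Bound in the Remaining Case

KYZ also include the case $\alpha\beta=d$, $\lambda<\lambda_*$. There the lower bound is false.

**Theorem 2.** *Suppose that $\alpha\beta=d$ and $\lambda<\lambda_*$. Let $\hat h_n$ be the constant classifier given by a majority vote of the labels of $n$ i.i.d. examples. Then*
$$\sup_{P\in\mathcal P(\Xi)}\mathbb E\,\mathcal E(\hat h_n)\le e^{-2(\lambda_*-\lambda)^2n}.$$

An example is $d=\alpha=\beta=c_d=1$, $C_\beta=2$ and $\lambda<1/8$. The original argument does not reach $\alpha\beta=d$. Its Proposition 2 subtracts a term $\exp(-c_2r^{-(d-\alpha\beta)})$, where $r$ is the cell size, and on this boundary that term does not decay.

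## 4 ANALYSIS

### 4.1 Proof of Theorem 1

Sections 4.1.1 and 4.1.2 give the complete proof for $\alpha\beta<d$. Section 4.1.3 treats $\alpha\beta=d$ by changing only the construction.

#### 4.1.1 Construction of Joint Distributions

Let $c\in(0,\frac12]$ be a small constant, and let $r$ be the power of $2$ with
$$\tfrac c2\,n^{-1/(2\alpha+d)}<r\le c\,n^{-1/(2\alpha+d)}.$$
Let $x_1,\dots,x_m$ be the lower corners of the $m=r^{-d}$ dyadic cells of side $r$. The cubes $Q_j=x_j+[0,r/2]^d$ are at distance at least $r/2$ from one another. Take $P_X$ uniform on their union, and set
$$\varepsilon=\lambda(r/2)^\alpha,\qquad k=\lfloor\varepsilon^\beta m\rfloor .$$
Since $\alpha\beta<d$, for every $n\ge1$ we have
$$\varepsilon\le\lambda c^\alpha,\qquad \varepsilon^\beta m\ge(2^{-\alpha}\lambda)^\beta c^{\alpha\beta-d},\qquad n\varepsilon^2/m\le\lambda^2c^{2\alpha+d}.$$
We can therefore fix $c$, independently of $n$, so that
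$$\varepsilon\le1,\qquad 1\le k\le m/2,\qquad n\varepsilon^2\le m/4.\tag{2}$$

It suffices to define $f$ and check (1) on $A=\operatorname{supp}P_X$. Indeed, $\|x-x'\|^\alpha$ is a metric, so any $f:A\to[-1,1]$ satisfying (1) extends to the whole cube, with the same properties, by the formula of McShane (1934):
$$x\mapsto\min\Big\{1,\ \inf_{a\in A}\big[f(a)+2\lambda\|x-a\|^\alpha\big]\Big\}.$$

**Proposition 1.** *Let $f$ equal $\varepsilon$ or $-\varepsilon$ on each of $k$ of the cubes $Q_j$, and $0$ on the others. Then $(P_X,f)$ defines a member of $\mathcal P(\Xi)$.*

*Proof.* A dyadic cell of side $u\ge r$ has mass $u^d$, and a smaller one has mass $0$ or $(2u)^d$. This gives strong density.

The function $f$ is constant on each cube and differs between cubes by at most $2\varepsilon=2\lambda(r/2)^\alpha$. This gives (1).

Finally, $P_X(0<|f|\le\tau)$ is $0$ for $\tau<\varepsilon$, and is $k/m\le\varepsilon^\beta\le C_\beta\tau^\beta$ for $\tau\ge\varepsilon$. This gives TMC. ∎

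#### 4.1.2 Establishing the Lower-bound

For the construction above, read the next statement with $B_j=Q_j$, $w=1/m$ and $g\equiv\varepsilon$. The extra generality is needed only at $\alpha\beta=d$.

**Proposition 2.** *Fix a marginal $P_X$, disjoint sets $B_1,\dots,B_m\subset\operatorname{supp}P_X$ of equal mass $w>0$, and a measurable $g:\bigcup_jB_j\to[\varepsilon/2,\varepsilon]$. Call $f$ a* pattern *if it equals $g$ or $-g$ on each of $k$ of the sets and vanishes on the rest of the support. If (2) holds, then for every active learner there is a pattern under which*
$$\mathbb E\,\mathcal E(\hat h_n)\ge kw\varepsilon/32 .$$

*Proof.* **Plant $k$ bumps.** Draw $J_1,\dots,J_k$ uniformly without replacement from $\{1,\dots,m\}$, and draw independent fair signs $\sigma_1,\dots,\sigma_k$. Run the learner on
$$f=\sum_{i=1}^k\sigma_i\,g\,\mathbf 1_{B_{J_i}} .$$
Write $B=B_{J_k}$, and use fresh randomness to draw a test point $Z\sim P_X(\cdot\mid B)$. Let $\hat\sigma=\hat h_n(Z)$ and $p=\mathbb P(\hat\sigma\ne\sigma_k)$. The pairs $(J_i,\sigma_i)$ are exchangeable and $f$ does not depend on their order. Hence the risk averaged over patterns is
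$$\mathbb E\,\mathcal E(\hat h_n)\ \ge\ \frac\varepsilon2\sum_{i=1}^k\mathbb E\,P_X\big(B_{J_i}\cap\{\hat h_n\ne\sigma_i\}\big)\ =\ \frac{kw\varepsilon}2\,p .$$
It remains to show that $p\ge1/16$.

**Delete the last bump.** Let $\mathbb E_0$ refer to the same experiment, except that the labels are generated with the $k$th term of $f$ omitted. In this experiment, given $J_1,\dots,J_{k-1}$ and all the queries, $J_k$ is still uniform on the other $m-k+1>m/2$ indices. So the number $N$ of queries in $B$ satisfies
$$\mathbb E_0N\le2n/m .$$

**Restore it with either sign.** Given $f$ and the seed, a label sequence determines the queries and has probability $\prod_t\frac12(1+Y_tf(X_t))$. Without its $k$th term, $f$ vanishes on $B$. Restoring that term with sign $s$ therefore multiplies this probability by
$$L_s=\prod_{t:\,X_t\in B}\big(1+s\,Y_t\,g(X_t)\big).$$
Note that
$$\sqrt{L_{+1}L_{-1}}=\prod_{t:\,X_t\in B}\sqrt{1-g(X_t)^2}\ \ge\ (1-\varepsilon^2)^N\ \ge\ 1-\varepsilon^2N .$$
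The guess $\hat\sigma$ is a function of the seed, the labels and $Z$. Averaging over the two values of $\sigma_k$ thus gives
$$p=\tfrac12\sum_{s=\pm1}\mathbb E_0\big[L_s\mathbf 1\{\hat\sigma\ne s\}\big]=\tfrac12\,\mathbb E_0L_{-\hat\sigma},\qquad\text{and likewise}\qquad 1-p=\tfrac12\,\mathbb E_0L_{\hat\sigma}.$$
By Cauchy–Schwarz and (2),
$$2\sqrt{p(1-p)}\ \ge\ \mathbb E_0\sqrt{L_{+1}L_{-1}}\ \ge\ 1-\frac{2n\varepsilon^2}m\ \ge\ \frac12 .$$
Hence $p\ge1/16$. ∎

*Proof of Theorem 1 for $\alpha\beta<d$.* By Proposition 1, every pattern belongs to $\mathcal P(\Xi)$. Since $k=\lfloor\varepsilon^\beta m\rfloor\ge1$, we have $kw=k/m\ge\varepsilon^\beta/2$. By Proposition 2, every learner has worst-case risk at least
$$\frac{\varepsilon^{\beta+1}}{64}\ \ge\ \frac{\big(\lambda(c/4)^\alpha\big)^{\beta+1}}{64}\;n^{-\frac{\alpha(\beta+1)}{2\alpha+d}} .\qquad∎$$

#### 4.1.3 The Boundary Case

Let $\alpha\beta=d$. The definition of $\lambda_*$ then says that
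$$c_d(t/2)^d=C_\beta(2\lambda_*t^\alpha)^\beta\qquad\text{for all }t>0.\tag{3}$$

Assume $\lambda\ge\lambda_*$, and define $r$, $m$, $x_j$ and $Q_j$ as before. Give $P_X$ density $c_d$ on each cube $B_j=x_j+[r/4,r/2]^d$, so that $w=c_d(r/4)^d$. Place the remaining mass in atoms of size $r^d-w$ at the points $x_j$. Set
$$k=1,\qquad\varepsilon=2\lambda(r/2)^\alpha,\qquad g(x)=2\lambda\|x-x_j\|^\alpha\quad(x\in B_j).$$
Then $\varepsilon/2\le g\le\varepsilon$, and (2) again holds for all $n$ once $c$ is small. We check that the pattern $f=\pm g\mathbf 1_{B_j}$ belongs to $\mathcal P(\Xi)$.

- *Strong density.* A cell of side $u\ge r$ has mass $u^d$. A smaller cell containing an atom has mass at least $\frac34r^d\ge u^d$. Any other cell of positive mass lies inside some $B_i$ and has mass $c_du^d$.
- *Smoothness.* On $B_j\cup\{x_j\}$ we have $f=\pm2\lambda\|\cdot-x_j\|^\alpha$, which satisfies (1) and $|f|\le2\lambda(r/2)^\alpha$. The rest of the support is at distance at least $r/2$ from this set, and $f$ vanishes there.
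- *Margin.* Write $\tau=2\lambda t^\alpha$. Within the support, $\{0<|f|\le\tau\}$ is empty or is a cube of side $\min(t,r/2)-r/4\le t/2$ in $B_j$. By (3), its mass is at most $c_d(t/2)^d\le C_\beta\tau^\beta$.

Proposition 2 gives worst-case risk at least $w\varepsilon/32$. This is a constant multiple of $r^{d+\alpha}=r^{\alpha(\beta+1)}$, which completes the proof of Theorem 1. ∎

**Remark.** Definition 3 permits atoms, and we use them only to reach the exact threshold. When $\lambda\ge2^\alpha$, the construction of Section 4.1.1 has $k\ge1$ and works at $\alpha\beta=d$ as well.

### 4.2 Proof of the Upper-bound

*Proof of Theorem 2.* Fix $P\in\mathcal P(\Xi)$. If $f=0$ almost surely, every classifier has zero excess risk. Otherwise the relatively open set $\{f\ne0\}$ has positive mass. It is a countable union of dyadic cells of side at most $\frac12$. So one of these cells is *good*, meaning that it has positive mass and contains no zero of $f$.

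Let $\mathcal C$ be a good cell of side $u\le\frac12$. Strong density and TMC give
$$c_du^d\le P_X(\mathcal C)\le C_\beta\big(\sup\nolimits_{\mathcal C}|f|\big)^\beta .$$
By (3) with $t=2u$, it follows that $\sup_{\mathcal C}|f|\ge2\lambda_*(2u)^\alpha$. The parent cell of $\mathcal C$ has diameter $2u$, so (1) gives
$$|f|\ge2(\lambda_*-\lambda)(2u)^\alpha>0$$
throughout the parent. In particular, the parent is good.

Iterating up to $u=\frac12$ shows that $|f|\ge2(\lambda_*-\lambda)$ on all of $[0,1]^d$. By continuity $f$ has constant sign. Hence $\mu=\mathbb EY$ has that sign, and $|\mu|\ge2(\lambda_*-\lambda)$.

By Hoeffding's inequality, a sum of $n$ i.i.d. signs with mean $\mu\neq0$ fails to have the sign of $\mu$ with probability at most $e^{-n\mu^2/2}$. The majority vote has excess risk at most $1$ on that event and $0$ otherwise. ∎

## 5 CONCLUSION

The no-gain theorem of KYZ rests on one observation. A cell whose bump has been deleted looks like every other tied cell, so it receives $O(n/m)$ queries on average, and this count alone limits how well the learner can determine the bump's sign. The resulting proof covers every $n$ and all parameters with $\alpha\beta<d$. At $\alpha\beta=d$ it applies down to $\lambda=\lambda_*$, below which even a passive learner converges exponentially fast.
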